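\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\nn}{\mathbf n}
\newcommand{\uu}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\sq}[1]{\{#1\}_n}
\newcommand{\glt}{\sim_{GLT}^{\Gamma}}
\newcommand{\acs}{\xrightarrow{a.c.s.}}
\newcommand{\dacs}{d_{\rm a.c.s.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Reduced GLT sequences on arbitrary index sets}
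\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced generalized locally Toeplitz (GLT) sequences describe the spectra of matrices indexed by the grid points of a domain with negligible boundary. We extend their axioms and their isometry theorem to matrices indexed by finite sets $\Gamma_n\subset\Z^d$ of diverging size. The only assumption is that the joint statistics of positions and finite patterns converge. It is necessary, and it always holds along a subsequence. The symbols are the measurable operators of a finite von Neumann algebra. Under the same assumption, we determine exactly when they can be represented by scalar or $s\times s$ matrix functions, and exactly when the closed span of the restricted GLT generators is an algebra. With a suitable choice of nodes, the scalar theory holds on every measurable domain of finite positive measure. With the usual choice of nodes, there is an open set on which the original reduced GLT space is not an algebra and operator symbols cannot be avoided. As an application, we find the eigenvalue distribution of finite difference matrices on a narrow band around a closed $C^2$ hypersurface whose normal direction is irrational almost everywhere.
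\end{abstract}

Discretizing a linear differential equation on finer and finer grids produces matrices $A_n$ of growing size, and the behaviour of iterative solvers depends on how their eigenvalues and singular values are distributed. On the cube $[0,1]^d$, the theory of generalized locally Toeplitz (GLT) sequences \cite{Tilli,Serra,books} encodes this distribution in a function $\kappa(x,\theta)$ of position and frequency, the symbol. Sums, products, inverses and limits of sequences correspond to the same operations on symbols.

On a subdomain $\Omega$ one keeps only the rows and columns whose nodes lie in $\Omega$. Following a proposal in \cite{Serra}, Barbarino \cite{reduced} developed the theory of the resulting \emph{reduced GLT} sequences. His main theorem says that, if $\Omega\subseteq[0,1]^d$ is Peano--Jordan measurable with positive measure, they satisfy nine axioms \textbf{GLT 1--9}. He also shows that the symbol map is an isometry onto the measurable functions on $\Omega\times[-\pi,\pi]^d$. Adriani and Schiavoni-Piazza \cite[Theorems 1.1 and 1.2]{unbounded} recently obtained the algebra structure and the isometry for unbounded open sets of finite measure, still with boundary of measure zero.

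In both theories almost every retained node has all its neighbours retained. This fails for sublattices, for grids perforated at the scale of the mesh, for bands a few cells wide, and for some open sets with boundary of positive measure. Here we replace the domain by the sets $\Gamma_n\subset\Z^d$ of retained indices, with $\#\Gamma_n\to\infty$. We attach to a node its position $x$ and the \emph{pattern} $\omega\subseteq\Z^d$ of the retained indices as seen from it. If the pair $(x,\omega)$ converges in distribution for a uniformly chosen node, we call the limit the \emph{local law}. We prove the following.
\begin{enumerate}
\item Whenever the local law exists, the nine axioms and the isometry hold on the closed algebra generated by the restricted Toeplitz and diagonal sampling sequences (Theorems \ref{axioms} and \ref{isometry}). The symbols are operators, and \textbf{GLT 9} involves products of restricted shifts. The existence of the local law is necessary.
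\item Given the local law, symbols can be represented by $s\times s$ matrix functions exactly when almost every pattern is a union of at most $s$ cosets of one subgroup of $\Z^d$ (Theorem \ref{block}).
\item Given the local law, the closed linear span of the restricted generators is an algebra exactly when almost every pattern is a subgroup and distinct commensurable subgroups occur at mutually singular sets of positions (Theorem \ref{products}). For index sets of positive density, this decides when the space defined as in \cite{reduced} is an algebra (Corollary \ref{restriction}).
\item If the nodes are selected suitably, the scalar theory holds on every measurable $\Omega\subset\R^d$ of finite positive measure, with no condition on $\partial\Omega$ (Theorem \ref{domains}). If they are selected as in \cite{reduced}, there is an open set for which the axioms of \cite{reduced} are false while Theorem \ref{axioms} applies (Theorem \ref{open}).
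\end{enumerate}

Several tools come from earlier work. Local convergence is due to Benjamini and Schramm \cite{BS}, and Lemma \ref{transport} is the mass transport principle \cite{AL}. The algebra of symbols is an instance of the construction in \cite{FM,LPV}. Elek \cite{Elek} associated a von Neumann algebra with a locally convergent graph sequence and found the limiting spectral distribution of finite-range pattern-invariant operators. Lemma \ref{local} adapts his argument to coefficients that depend on the position. The idea of viewing the symbol map as an isometry of complete spaces is from \cite{equivalence}. For Toeplitz matrices alone, Szeg\H o's theorem holds along F\o lner sets \cite{Bedos}. Nikolski and Pushnitski \cite{NP} show that this condition is sharp, and compute the limit for F\o lner sets of a fixed subgroup. To our knowledge, neither the complete GLT calculus on general index sets nor the converse statements in Theorem \ref{products} and Corollary \ref{restriction} have appeared before.

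Section \ref{prelim} collects the background. Section \ref{laws} introduces local laws, and Section \ref{operators} builds the symbols. The axioms and the isometry are proved in Section \ref{main}, and Section \ref{classification} contains the classification results. Sections \ref{rough} and \ref{band} treat rough domains and narrow bands. Section \ref{future} lists some remaining questions.

\section{Matrix-Sequences and Measurable Operators}\label{prelim}

\subsection{Notation}

We write $\mu$ for Lebesgue measure, $\T^d=\R^d/2\pi\Z^d$ for the torus with normalized measure $d\theta$, and $e_k(\theta)=e^{-\mathrm ik\cdot\theta}$ for $k\in\Z^d$. The Fourier coefficients of $f$ are $f_k=\int fe_k\,d\theta$. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. If the entries in position $(i,i+k)$ of a matrix are bounded by $\beta_k$, its operator norm is at most $\sum_k\beta_k$.

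\subsection{Operator Symbols}

Let $\N$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and let $L^0(\N)$ be the $*$-algebra of closed densely defined operators affiliated with $\N$. For normal $\kappa\in L^0(\N)$, the probability measure $\nu_\kappa$ is defined by $\int F\,d\nu_\kappa=\tau(F(\kappa))$. For every $\kappa$, put
\[
p(\kappa)=\inf_{L\ge0}\big\{L+\nu_{|\kappa|}((L,\infty))\big\}.
\]
We use these standard facts \cite{Nelson,FK}.
\begin{enumerate}
\item[\textbf{M 1.}] $p(\kappa-\xi)$ is a complete metric on $L^0(\N)$, and it defines convergence in measure. The algebraic operations are continuous, $\N$ is dense, and injective elements are invertible.
\item[\textbf{M 2.}] $\nu_{|\kappa+\xi|}((s+t,\infty))\le\nu_{|\kappa|}((s,\infty))+\nu_{|\xi|}((t,\infty))$ for $s,t\ge0$.
\item[\textbf{M 3.}] $p(\kappa)\le2\tau(|\kappa|)^{1/2}\le2\tau(\kappa^*\kappa)^{1/4}$.
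\end{enumerate}
If $\N=L^\infty(Y)$ for a probability space $Y$, then $L^0(\N)$ consists of the measurable functions, and $p(\kappa-\xi)$ is the distance $d_{\rm mea}$ of \cite{reduced}. The same definitions apply to $d_n\times d_n$ matrices with the normalized trace $\tau_n$. We write $\sq{A_n}\sim_\sigma\kappa$ if
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\sigma_j(A_n))=\tau(F(|\kappa|))\qquad\forall F\in C_c(\R).
\]
For normal $\kappa$, we write $\sq{A_n}\sim_\lambda\kappa$ if the averages of $F(\lambda_j(A_n))$ tend to $\tau(F(\kappa))$ for all $F\in C_c(\C)$.

\subsection{Approximating Classes of Sequences}

The pseudometric $\dacs(\sq{A_n},\sq{B_n})=\limsup_np(A_n-B_n)$ is complete \cite{equivalence}. Convergence in it is denoted by $\acs$. A sequence is zero-distributed if its distance from $0$ vanishes. It is sparsely unbounded (s.u.) if $\limsup_n\nu_{|A_n|}((L,\infty))\to0$ as $L\to\infty$, which holds whenever $\sq{A_n}\sim_\sigma\kappa$. Linear combinations and adjoints pass to a.c.s.\ limits, and so do products when the limits are s.u. In particular, the product of a s.u.\ sequence and a zero-distributed one is zero-distributed \cite{books}.

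\begin{lemma}\label{levy}
If $\sq{B_{n,r}}\sim_\sigma\kappa_r$, $\sq{B_{n,r}}\acs\sq{A_n}$ and $\kappa_r\to\kappa$ in measure, then $\sq{A_n}\sim_\sigma\kappa$. Moreover, $\sq{A_n}\sim_\sigma\kappa$ implies $p(A_n)\to p(\kappa)$.
\end{lemma}
\begin{proof}
By \textbf{M 2}, the L\'evy distance between $\nu_{|\kappa|}$ and $\nu_{|\xi|}$ is at most $p(\kappa-\xi)$, for operators as well as for matrices. This distance metrizes weak convergence, so the triangle inequality gives the first claim. The infimum defining $p$ changes by at most twice the L\'evy distance, which gives the second.
\end{proof}

\section{Local Laws}\label{laws}

Fix mesh vectors $h_n\in(0,\infty)^d$ tending to $0$, and let $x_i=ih_n$ (componentwise) be the node with index $i\in\Z^d$. In \cite{reduced}, $h_n=\uu/(\nn+\uu)$. Let $\Gamma_n\subset\Z^d$ be finite sets with $d_n=\#\Gamma_n\to\infty$. Unless stated otherwise, the rows and columns of our matrices are indexed by $\Gamma_n$.

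Let $K=\R^d\cup\{\infty\}$ be the one-point compactification. A \emph{pattern} is a set $\omega\subseteq\Z^d$ containing $0$. With the product topology on patterns, the space $\X$ of pairs $(x,\omega)$, $x\in K$, is compact and metrizable. We say that $\sq{\Gamma_n}$ has \emph{local law} $m$ if
\[
m_n:=\frac1{d_n}\sum_{i\in\Gamma_n}\delta_{(x_i,\,\Gamma_n-i)}\longrightarrow m\qquad\text{weakly on }\X.
\]
The marginal of $m$ on $K$ is denoted by $\rho$.

\begin{lemma}\label{existence}
Every $\sq{\Gamma_n}$ has a subsequence with a local law. The whole sequence has one if and only if
\begin{equation}\label{test}
\frac1{d_n}\sum_{i:\ i+E\subseteq\Gamma_n}a(x_i)
\end{equation}
converges for every $a\in C(K)$ and every finite set $E\ni0$. These limits determine $m$.
\end{lemma}
\begin{proof}
The probability measures on $\X$ form a compact metrizable space. The quantity \eqref{test} is the integral of $a(x)[E\subseteq\omega]$ against $m_n$, and these functions span a dense subalgebra of $C(\X)$ by the Stone--Weierstrass theorem.
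\end{proof}

For $k\in\Z^d$, the set $\X_k=\{(x,\omega):k\in\omega\}$ is open and closed. Moving the origin to $k$ defines a homeomorphism $S_k:\X_k\to\X_{-k}$, $S_k(x,\omega)=(x,\omega-k)$.

\begin{lemma}\label{transport}
If $m$ is a local law, then $S_k$ maps $m|_{\X_k}$ to $m|_{\X_{-k}}$.
\end{lemma}
\begin{proof}
Let $g\in C(\X)$. The integrals $\int_{\X_k}g\circ S_k\,dm_n$ and $\int_{\X_{-k}}g\,dm_n$ are the sums over $i\in\Gamma_n\cap(\Gamma_n-k)$ of
\[
d_n^{-1}g(x_i,\Gamma_n-i-k)\qquad\text{and}\qquad d_n^{-1}g(x_{i+k},\Gamma_n-i-k),
\]
respectively. Their difference tends to $0$ because $g$ is uniformly continuous and $kh_n\to0$.
\end{proof}

Note that $m=\rho\otimes\delta_{\Z^d}$ exactly when the F\o lner condition $\#(\Gamma_n\setminus(\Gamma_n-k))=o(d_n)$ holds for all $k$. In Sections \ref{operators}--\ref{classification} we assume that the local law $m$ exists, except in the last assertion of Theorem \ref{isometry}.

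\section{Local Operators}\label{operators}

\subsection{The Algebra of Symbols}

Consider the essentially bounded measurable fields of operators $\kappa(x,\omega)$ on $\ell^2(\omega)$, modulo $m$-null sets. They form the von Neumann algebra of decomposable operators on $\int^\oplus\ell^2(\omega)\,dm$. Let $\N$ consist of the fields that do not depend on the choice of the origin:
\begin{equation}\label{covariance}
\kappa(x,\omega-k)_{i,j}=\kappa(x,\omega)_{i+k,j+k}\qquad\text{for all $k$, a.e.\ $(x,\omega)\in\X_k$ and all }i,j\in\omega-k.
\end{equation}
The \emph{coefficients} of $\kappa\in\N$ are the functions $c_k(x,\omega)=\kappa(x,\omega)_{0,k}$, set to $0$ outside $\X_k$. They determine the field, since
\begin{equation}\label{entries}
\kappa(x,\omega)_{i,j}=c_{j-i}(x,\omega-i),\qquad i,j\in\omega.
\end{equation}
If $\kappa'$ has coefficients $c'_k$, then those of $\kappa^*$ and $\kappa\kappa'$ are
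\begin{equation}\label{rules}
c^*_k=\chi_{\X_k}\,\overline{c_{-k}\circ S_k},\qquad (c\star c')_k=\sum_l\chi_{\X_l}\,c_l\,(c'_{k-l}\circ S_l).
\end{equation}
A \emph{local rule} is a family $c=(c_k)$ of continuous functions on $\X$, finitely many of them nonzero, with $c_k=0$ outside $\X_k$. Formula \eqref{entries} turns it into an element $\kappa_c\in\N$, and the operations \eqref{rules} preserve local rules.

\begin{lemma}\label{algebra}
$\N$ is a von Neumann algebra, and $\tau(\kappa)=\int\kappa(x,\omega)_{0,0}\,dm$ is a faithful normal tracial state on it. The elements $\kappa_c$ are dense in $L^0(\N)$.
\end{lemma}
\begin{proof}
By Lemma \ref{transport}, the relations \eqref{covariance} are well defined modulo null sets and weak$^*$ closed. They are preserved by sums, products and adjoints. The functional $\tau$ is a vector state, hence normal. By \eqref{rules} and Lemma \ref{transport},
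\[
\tau(\kappa\kappa^*)=\sum_k\int|c_k|^2\,dm=\sum_k\int_{\X_k}|c_{-k}\circ S_k|^2\,dm=\tau(\kappa^*\kappa).
\]
So $\tau$ is tracial by polarization, and faithful by \eqref{entries}. Given $\kappa\in\N$, keep finitely many coefficients and approximate each in $L^2(\X_k,m)$ by a continuous function. The same identity shows that $\tau((\kappa-\kappa_c)^*(\kappa-\kappa_c))$ can be made arbitrarily small. Density follows from \textbf{M 3} and \textbf{M 1}.
\end{proof}

A measurable function $a(x)$ is identified with the central element $a(x)I$. For $f\in L^\infty(\T^d)$, let $T(f)\in\N$ be the field of compressed Laurent operators
\[
T(f)(x,\omega)=[f_{i-j}]_{i,j\in\omega}.
\]
We put $v_k=T(e_k)$, whose $(i,j)$ entry is $[j=i+k]$, and $q_k=v_kv_k^*=\diag([i+k\in\omega])_{i\in\omega}$. The corresponding matrices are
\[
D_n^\Gamma(a)=\diag(a(x_i))_{i\in\Gamma_n},\qquad T_n^\Gamma(f)=[f_{i-j}]_{i,j\in\Gamma_n},\qquad V_{n,k}=T_n^\Gamma(e_k),\qquad Q_{n,k}=V_{n,k}V_{n,-k}.
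\]

\subsection{Local Sequences}

A local rule also defines the matrices $M_n(c)=[c_{j-i}(x_i,\Gamma_n-i)]_{i,j\in\Gamma_n}$. Both $M_n(c)$ and $\kappa_c$ have norm at most $\sum_k\|c_k\|_\infty$.

\begin{lemma}\label{local}
For local rules $c$ and $c'$,
\[
\|M_n(c)^*-M_n(c^*)\|\to0,\qquad\|M_n(c)M_n(c')-M_n(c\star c')\|\to0,\qquad\sq{M_n(c)}\sim_\sigma\kappa_c.
\]
\end{lemma}
\begin{proof}
The $(i,i+k)$ entry of $M_n(c)M_n(c')$ is
\[
\sum_{l\in\Gamma_n-i}c_l(x_i,\Gamma_n-i)\,c'_{k-l}(x_{i+l},\Gamma_n-i-l).
\]
Replacing $x_{i+l}$ by $x_i$ gives the same entry of $M_n(c\star c')$. The error is uniformly $o(1)$ and only finitely many $k$ and $l$ contribute, so the norm of the difference tends to $0$. The adjoint is handled in the same way. Since $\tau_n(M_n(c))=\int c_0\,dm_n\to\tau(\kappa_c)$ for every rule, we obtain $\tau_n((M_n(c)^*M_n(c))^r)\to\tau((\kappa_c^*\kappa_c)^r)$ for all $r\ge0$. The norms are uniformly bounded, so convergence of the moments gives the last claim.
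\end{proof}

\section{Reduced GLT}\label{main}

\subsection{The Symbol}

For $\kappa\in L^0(\N)$, we write $\sq{A_n}\glt\kappa$ if there are local rules $c^{(r)}$ such that
\[
\sq{M_n(c^{(r)})}\acs\sq{A_n}\qquad\text{and}\qquad\kappa_{c^{(r)}}\to\kappa\ \text{ in measure}.
\]
The space of these sequences is denoted by $\G^\Gamma$.

\subsection{The Axioms}

\begin{theorem}\label{axioms}
Let $\sq{\Gamma_n}$ have a local law, and let $\sq{A_n}\glt\kappa$ and $\sq{B_n}\glt\xi$.
\begin{enumerate}
\item[\textbf{GLT 1.}] $\sq{A_n}\sim_\sigma\kappa$. If every $A_n$ is normal, then $\kappa$ is normal and $\sq{A_n}\sim_\lambda\kappa$.
\item[\textbf{GLT 2.}] If $A_n=X_n+Y_n$ with $X_n$ Hermitian and $\|Y_n\|_2^2=o(d_n)$, then $\kappa=\kappa^*$ and $\sq{A_n}\sim_\lambda\kappa$.
\item[\textbf{GLT 3.}] The map $T$ extends continuously to $L^1(\T^d)\to L^0(\N)$, and $\sq{T_n^\Gamma(f)}\glt T(f)$ for all $f\in L^1$. If $a:K\to\C$ is continuous at $\rho$-almost every point, then $\sq{D_n^\Gamma(a)}\glt a$. A sequence has symbol $0$ if and only if it is zero-distributed.
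\item[\textbf{GLT 4.}] $\sq{A_n^*}\glt\kappa^*$, $\sq{\alpha A_n+\beta B_n}\glt\alpha\kappa+\beta\xi$ for $\alpha,\beta\in\C$, and $\sq{A_nB_n}\glt\kappa\xi$.
\item[\textbf{GLT 5.}] If $\kappa$ is injective, the pseudoinverses satisfy $\sq{A_n^\dag}\glt\kappa^{-1}$.
\item[\textbf{GLT 6.}] If every $A_n$ is normal, then $\sq{f(A_n)}\glt f(\kappa)$ for every continuous $f:\C\to\C$.
\item[\textbf{GLT 7.}] If $\sq{C_{n,r}}\glt\eta_r$, $\sq{C_{n,r}}\acs\sq{C_n}$ and $\eta_r\to\eta$ in measure, then $\sq{C_n}\glt\eta$.
\item[\textbf{GLT 8.}] $\dacs(\sq{A_n},\sq{B_n})=p(\kappa-\xi)$. In particular, the symbol is unique.
\item[\textbf{GLT 9.}] $\sq{A_n}$ is an a.c.s.\ limit of finite sums of sequences
\[
\sq{D_n^\Gamma(a)\,Q_{n,l_1}\cdots Q_{n,l_r}V_{n,k}},\qquad a\in\C+C_c^\infty(\R^d),
\]
whose symbols converge to $\kappa$ in measure.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the items in the order in which they are needed.

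\textbf{GLT 1}, first part. Combine Lemmas \ref{local} and \ref{levy}. In particular, every sequence in $\G^\Gamma$ is s.u.

\textbf{GLT 4.} For local sequences this is Lemma \ref{local}. It passes to the limit because the operations are continuous in $L^0(\N)$ and at s.u.\ sequences.

\textbf{GLT 8.} We now know that $\sq{A_n-B_n}\sim_\sigma\kappa-\xi$. Apply Lemma \ref{levy}.

\textbf{GLT 7.} For each $r$, choose a local rule whose sequence and symbol are within $1/r$ of $\sq{C_{n,r}}$ and $\eta_r$.

\textbf{GLT 9.} The displayed sequence is $\sq{M_n(c)}$ for the rule whose only nonzero coefficient is $c_k=a(x)[l_1,\dots,l_r,k\in\omega]$. Such functions span a dense subspace of $C(\X_k)$, so every local sequence and its symbol are norm limits of the stated sums.

\textbf{GLT 3.} If $f\ge0$, then $T_n^\Gamma(f)$ is positive semidefinite with normalized trace $\|f\|_{L^1}$. The same is true of $T(f)$ when $f$ is also bounded. Splitting a general $f$ into four nonnegative parts and using \textbf{M 3}, we get
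\[
p(T_n^\Gamma(f))\le8\|f\|_{L^1}^{1/2}\quad(f\in L^1),\qquad p(T(f))\le8\|f\|_{L^1}^{1/2}\quad(f\in L^\infty).
\]
Thus $T$ extends to $L^1$. Trigonometric polynomials give local sequences, and \textbf{GLT 7} gives the claim for all $f$.

Next, choose $a_r\in C(K)$ converging to $a$ in $\rho$-measure, and let $B=\{|a-a_r|\ge\ve\}$. A point of $\overline B\setminus B$ is a discontinuity of $a$, so $\rho(\overline B)=\rho(B)$. By weak convergence, the proportion of nodes in $B$ has upper limit at most $\rho(B)$. Hence $\dacs(\sq{D_n^\Gamma(a)},\sq{D_n^\Gamma(a_r)})\le\ve+\rho(B)$, and \textbf{GLT 7} applies. The last claim follows from the definition with $c^{(r)}=0$ and from \textbf{GLT 8}.

\textbf{GLT 5.} Every $\eta\in L^0(\N)$ is a symbol. Indeed, Lemma \ref{algebra} gives $\kappa_{c^{(r)}}\to\eta$. The sequences $\sq{M_n(c^{(r)})}$ form a Cauchy sequence by \textbf{GLT 8}, and their limit has symbol $\eta$.

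Take $\sq{C_n}\glt\kappa^{-1}$, so that $\sq{I-A_nC_n}$ is zero-distributed. Since $\nu_{|\kappa|}(\{0\})=0$, \textbf{GLT 1} gives $\limsup_n\nu_{|A_n|}([0,\ve])\to0$ as $\ve\to0$. Therefore $\sq{A_n^\dag}$ is s.u.\ and $I-A_n^\dag A_n$ has rank $o(d_n)$. It follows that
\[
A_n^\dag-C_n=A_n^\dag(I-A_nC_n)-(I-A_n^\dag A_n)C_n
\]
is zero-distributed.

\textbf{GLT 6} and \textbf{GLT 1}, second part. By \textbf{GLT 4} and uniqueness, $\kappa^*\kappa=\kappa\kappa^*$. By \textbf{GLT 4} and \textbf{GLT 5}, the relation $\sq{F(A_n)}\glt F(\kappa)$ holds on the $*$-algebra generated by $(1+|z|^2)^{-1}$ and $z(1+|z|^2)^{-1}$. This algebra is uniformly dense in $C_0(\C)$, so the relation holds on $C_0(\C)$ by \textbf{GLT 7}.

For $F\ge0$ in $C_c(\C)$, the matrices $F(A_n)$ are positive semidefinite and uniformly bounded. Their singular value distribution then gives $\tau_n(F(A_n))\to\tau(F(\kappa))$, which proves $\sq{A_n}\sim_\lambda\kappa$.

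Finally, given a continuous $f$, take $F_R\in C_c(\C)$ equal to $f$ on $|z|\le R$. Then $p(f(A_n)-F_R(A_n))\le\nu_{|A_n|}((R,\infty))$, and likewise for $\kappa$. Let $R\to\infty$ in \textbf{GLT 7}.

\textbf{GLT 2.} We argue as in \cite{perturbation}. By \textbf{M 3}, $\sq{Y_n}$ is zero-distributed. So $\sq{X_n}\glt\kappa$, whence $\kappa=\kappa^*$ and $\sq{X_n}\sim_\lambda\kappa$. Kahan's theorem \cite{Kahan} provides orderings of the eigenvalues such that $\sum_j|\lambda_j(A_n)-\lambda_j(X_n)|^2\le2\|Y_n\|_2^2=o(d_n)$. The claim follows because test functions are bounded and uniformly continuous.
\end{proof}

\subsection{The Isometry}

Let $\mathcal Z$ denote the zero-distributed sequences.

\begin{theorem}\label{isometry}
If $\sq{\Gamma_n}$ has a local law, the symbol map is an isometric $*$-isomorphism from $\G^\Gamma/\mathcal Z$ onto $L^0(\N)$. Moreover, $\G^\Gamma$ is the a.c.s.\ closure of the algebra generated by the sequences $\sq{D_n^\Gamma(a)}$, $a\in C(K)$, and $\sq{V_{n,k}}$, $k\in\Z^d$.

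Conversely, let $\sq{\Gamma_n}$ be arbitrary. If the singular values of every product of these generators have a limiting distribution, then $\sq{\Gamma_n}$ has a local law.
\end{theorem}
\begin{proof}
The map is an isometric $*$-homomorphism by \textbf{GLT 4} and \textbf{GLT 8}, and we proved surjectivity along with \textbf{GLT 5}. Completeness of $L^0(\N)$ and \textbf{GLT 7} show that $\G^\Gamma$ is closed. The generated algebra is dense in it by \textbf{GLT 9}.

For the converse, let $a\ge0$. The matrices $D_n^\Gamma(a)\prod_{l\in E}Q_{n,l}$ are diagonal, nonnegative and uniformly bounded, and the mean of their singular values is \eqref{test}. Hence \eqref{test} converges, and Lemma \ref{existence} applies.
\end{proof}

Thus no theory on the sets $\Gamma_n$ can satisfy \textbf{GLT 1}, \textbf{3} and \textbf{4} for these generators unless the local law exists.

\section{Scalar and Block Symbols}\label{classification}

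\subsection{Matrix-Valued Symbols}

The period group of a pattern is $\{k:\omega+k=\omega\}$. The \emph{order} of $\omega$ is the number of cosets of the period group that make up $\omega$. Equivalently, it is the number of distinct sets $\omega-k$ with $k\in\omega$. The patterns of order $1$ are the subgroups of $\Z^d$.

\begin{theorem}\label{block}
For an integer $s\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $m$-almost every pattern has order at most $s$.
\item[(ii)] There is an injective $*$-homomorphism, not necessarily unital, from $\G^\Gamma/\mathcal Z$ into the algebra of measurable $s\times s$ matrix functions on some measure space.
\end{enumerate}
In particular, $\G^\Gamma/\mathcal Z$ is commutative if and only if $m$-almost every pattern is a subgroup.
\end{theorem}
\begin{proof}
Assume (i). There are countably many patterns of finite order. Let $\omega=\bigsqcup_{j=1}^r(k_j+H)$ be one of them, with period group $H$, and let $\rho_\omega(B)=m(B\times\{\omega\})$. By Lemma \ref{transport}, $\rho_{\omega-k_j}=\rho_\omega$ for all $j$. By \eqref{covariance}, a field over $K\times\{\omega-k_1,\dots,\omega-k_r\}$ is determined by $\kappa(\cdot,\omega)$. The only constraint on $\kappa(\cdot,\omega)$ is that it commutes with the translations by $H$.

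The Fourier transform on $\ell^2(\omega)\cong\ell^2(H)^r$ identifies these fields with $L^\infty(K\times\widehat H;\C^{r\times r})$, the measure being the product of $\rho_\omega$ and Haar measure. So $\N$ is a countable direct sum of such algebras with $r\le s$, and $L^0(\N)$ is the product of the corresponding algebras of measurable functions. Padding with zeros gives (ii).

Suppose (i) fails. Then there are $k_0,\dots,k_s$ such that, on an open subset of $\bigcap_j\X_{k_j}$ of positive measure, the patterns $\omega-k_j$ are distinct. Each point of this set has an open neighbourhood $U\subseteq\bigcap_j\X_{k_j}$ whose images $S_{k_j}U$ are pairwise disjoint. By second countability we can choose $U$ with $m(U)>0$.

For a Borel set $B\subseteq\X$, let $\pi_B\in\N$ be the projection $\diag(\chi_B(x,\omega-i))_{i\in\omega}$. The elements $u_j=\pi_Uv_{k_j}$ satisfy $u_ju_j^*=\pi_U$ and $u_j^*u_j=\pi_{S_{k_j}U}$. Thus the $u_j^*u_l$ are nonzero matrix units, and they span a copy of $\C^{(s+1)\times(s+1)}$. A homomorphism as in (ii) gives, at almost every point, a representation of this algebra on $\C^s$. Such a representation is zero, so the homomorphism is not injective. The case $s=1$ also gives the last assertion.
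\end{proof}

\begin{remark}
If $\Gamma_n$ has local law $\rho\otimes\delta_{\Z^d}$, the patterns of $\Gamma_n\times\{1,\dots,s\}\subset\Z^{d+1}$ have order $s$ in the limit. Its symbols are all the measurable $s\times s$ matrix functions on $K\times\T^d$. This gives a block version of the reduced theory, which \cite{reduced} proposed as future work.
\end{remark}

Suppose that almost every pattern is a subgroup. For a subgroup $H$, let $\rho_H(B)=m(B\times\{H\})$ and $H^\perp=\{\phi\in\T^d:e_k(\phi)=1\ \forall k\in H\}$. By the proof above, a symbol is a family $(\kappa_H)_H$ of measurable functions on $K\times\T^d$. Each $\kappa_H$ is $H^\perp$-periodic in $\theta$ and is defined modulo $\rho_H\otimes d\theta$-null sets. In this description,
\begin{equation}\label{scalar}
\tau(\kappa)=\sum_H\iint\kappa_H\,d\rho_H\,d\theta,\qquad(v_k)_H=[k\in H]\,e_k,\qquad(q_k)_H=[k\in H].
\end{equation}

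\subsection{Closure under Products}

In \cite{reduced}, restrictions of GLT sequences already form an algebra, and no products need to be added. To see when this happens, let $\Lc^\Gamma\subseteq\G^\Gamma$ be the a.c.s.\ closure of the finite sums $\sq{\sum_kD_n^\Gamma(a_k)V_{n,k}}$ with $a_k\in C(K)$.

Two subgroups of $\Z^d$ are \emph{commensurable} if their intersection has finite index in both, that is, if they have the same real span. For a trigonometric polynomial $f=\sum\alpha_ke_k$ and a subgroup $G$, put $P_Gf=\sum_{k\in G}\alpha_ke_k$. The next lemma shows that non-commensurable subgroups can be separated in measure.

\begin{lemma}\label{interpolation}
Let $H$ be a subgroup, let $k\in H$, and let $\mathcal F$ be a finite family of subgroups not commensurable with $H$. There are trigonometric polynomials $f$ for which $P_Hf-e_k$ and all the $P_Gf$, $G\in\mathcal F$, are simultaneously arbitrarily small in measure.
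\end{lemma}
\begin{proof}
For $u\in\Z^d\setminus\{0\}$, consider the Fej\'er kernel $\Phi_{r,u}=\sum_{|j|<r}(1-|j|/r)e_{ju}$. Its constant term is $1$, and it tends to $0$ in measure as $r\to\infty$. For a fixed trigonometric polynomial $f$ and a subgroup $G$, we have:
\begin{enumerate}
\item[(a)] if $u\in G$, then $P_G(f\Phi_{r,u})=(P_Gf)\Phi_{r,u}\to0$ in measure;
\item[(b)] if $u\notin\spn G$, then $P_G(f\Phi_{r,Lu})=P_Gf$ for all large integers $L$ and all $r$.
\end{enumerate}
To see (b), note that for each of the finitely many $e_l$ occurring in $f$, the line $l+\R u$ meets $\spn G$ at most once. So for large $L$ we have $l+jLu\notin G$ whenever $j\ne0$.

\emph{Step 1.} Let $W=\spn H$, and let $\mathcal F_1$ consist of the $G\in\mathcal F$ whose span does not contain $W$. If $\mathcal F_1$ is empty, put $f=e_k$. Otherwise choose $u\in H$ outside all these spans, which is possible because finitely many proper subspaces of $W$ do not cover $H$. Put $f=e_k(1-\Phi_{r,Lu})$. For large $L$, (b) gives $P_Gf=0$ for all $G\in\mathcal F_1$. For large $r$, (a) makes $P_Hf-e_k$ as small as we wish.

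\emph{Step 2.} The spans of the remaining groups strictly contain $W$. List the distinct ones as $W_1,\dots,W_t$, by nondecreasing dimension, and treat them in this order. At stage $j$, the groups already treated are $H$, those in $\mathcal F_1$, and those with span $W_1,\dots,W_{j-1}$. None of their spans contains $W_j$.

The intersection of the groups in $\mathcal F$ with span $W_j$ still spans $W_j$. It therefore contains a vector $u$ outside the spans of all the groups already treated. Replace $f$ by $f\Phi_{r,Lu}$. For large $L$, (b) shows that $P_Gf$ does not change for any group already treated. For large $r$, (a) makes $P_Gf$ as small as we wish for every $G\in\mathcal F$ with span $W_j$.
\end{proof}

\begin{theorem}\label{products}
Let $\sq{\Gamma_n}$ have local law $m$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lc^\Gamma=\G^\Gamma$.
\item[(ii)] $\Lc^\Gamma$ is closed under products.
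\item[(iii)] $\sq{Q_{n,l}}\in\Lc^\Gamma$ for all $l\in\Z^d$.
\item[(iv)] $m$-almost every pattern is a subgroup, and $\rho_H$ and $\rho_{H'}$ are mutually singular whenever $H\ne H'$ are commensurable.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{isometry}, $\Lc^\Gamma$ consists of the sequences whose symbol lies in the closed span $\Lc\subseteq L^0(\N)$ of the elements $av_k$, $a\in C(K)$. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate.

(iii)$\Rightarrow$(iv). For $\kappa\in\N$, the $(i,j)$ entries of $v_k\kappa v_k^*$ and $q_k\kappa q_k$ vanish unless $i+k,j+k\in\omega$. In that case they are $\kappa_{i+k,j+k}$ and $\kappa_{i,j}$, respectively. Hence
\[
v_k\kappa v_k^*=q_k\kappa q_k
\]
for $\kappa=av_l$, and by continuity for all $\kappa\in\Lc$. Taking $\kappa=q_l$ and comparing the $(0,0)$ entries, we obtain
\[
[k\in\omega]\,[k+l\in\omega]=[k\in\omega]\,[l\in\omega]\qquad\text{a.e., for all }k,l.
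\]
So almost every pattern satisfies $\omega-k=\omega$ for all $k\in\omega$, and is a subgroup.

Now let $H\ne H'$ be commensurable, let $G=H\cap H'$, and let $\beta=\rho_H\wedge\rho_{H'}$ be the largest measure below both. The group $G^\perp/H^\perp$ is finite. Define $\mathcal A_H\kappa(x,\theta)$ as the mean of $\kappa_H(x,\theta+\phi)$ over $\phi\in G^\perp/H^\perp$, and define $\mathcal A_{H'}$ in the same way. These are finite averages of translates, so they are continuous from $L^0(\N)$ to $L^0(\beta\otimes d\theta)$.

By \eqref{scalar}, both maps send $av_k$ to $[k\in G]\,ae_k$. They therefore agree on $\Lc$. For $l\in H\triangle H'$, one of them sends $q_l$ to $1$ and the other sends it to $0$. Hence $\beta=0$.

(iv)$\Rightarrow$(i). The closed subspace $\Lc$ is stable under multiplication by $C(K)$. By approximation in $\rho$-measure, it is stable under multiplication by bounded Borel functions of $x$. Fix a subgroup $H$ and $k\in H$. Let $\eta$ be the symbol with $\eta_H=e_k$ and all other components zero. As $H$, $k$ and $a\in C(K)$ vary, the symbols $a\eta$ span a dense subspace of $L^0(\N)$. So it suffices to prove $\eta\in\Lc$.

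There are countably many subgroups. Hence some Borel set $B\subseteq K$ carries $\rho_H$ and is null for every $\rho_{H'}$ with $H'\ne H$ commensurable with $H$. Given $\ve>0$, choose a finite family $\mathcal F$ of subgroups not commensurable with $H$, so that the other non-commensurable subgroups have total mass less than $\ve$. Lemma \ref{interpolation} gives $f$ such that $P_Hf-e_k$ and the $P_Gf$, $G\in\mathcal F$, are bounded by $\ve$ outside a subset of $\T^d$ of measure $\ve$.

The symbol $\chi_BT(f)$ belongs to $\Lc$ and has components $\chi_BP_Gf$. It differs from $\eta$ by at most $\ve$ outside a set of total measure $2\ve$. Thus $p(\chi_BT(f)-\eta)\le3\ve$, and $\eta\in\Lc$.
\end{proof}

\begin{remark}
Two examples with mesh $1/n$ show the role of commensurability. Cut $\{1,\dots,n\}$ into blocks of length $\lfloor\sqrt n\rfloor$, and delete the odd indices from every other block. Then $\rho_\Z$ and $\rho_{2\Z}$ are both positive multiples of Lebesgue measure on $[0,1]$. The symbols commute, but $\Lc^\Gamma$ is not an algebra.

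Now keep the indices in $\{1,\dots,n\}^2$ with at least one coordinate divisible by $\lfloor\sqrt n\rfloor$. Again two subgroups occur at the same positions, namely $\Z\times\{0\}$ and $\{0\}\times\Z$. They are not commensurable, and $\Lc^\Gamma$ is an algebra.
\end{remark}

\subsection{The Restriction Operator}

Let $\G_d$ be the classical space of $d$-level GLT sequences, of size $N(\nn)=n_1\cdots n_d$. Let $R_\Gamma$ extract the principal submatrices indexed by $\Gamma_n$. We use the following facts from \cite{books,equivalence}. The space $\G_d$ is an algebra containing the Toeplitz, diagonal sampling and zero-distributed sequences. Every measurable function on $[0,1]^d\times\T^d$ is a symbol. Every GLT sequence is an a.c.s.\ limit of finite sums of products of a diagonal sampling sequence of a continuous function and a banded Toeplitz sequence, with symbols converging in measure.

\begin{corollary}\label{restriction}
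Let $h_n=\uu/(\nn+\uu)$ and $\Gamma_n\subseteq\{\uu,\dots,\nn\}$. Suppose that $d_n\ge\gamma N(\nn)$ for some $\gamma>0$ and that the local law exists. Then $R_\Gamma(\G_d)$ is closed under products if and only if there is a Borel map $x\mapsto H_x$ into the subgroups of finite index such that $\omega=H_x$ for $m$-almost every $(x,\omega)$. In that case $R_\Gamma(\G_d)=\G^\Gamma$, and the restriction of a GLT sequence with symbol $\kappa$ has symbol
\[
\widetilde\kappa(x,\theta)=\frac1{\#H_x^\perp}\sum_{\phi\in H_x^\perp}\kappa(x,\theta+\phi).
\]
\end{corollary}
\begin{proof}
Restriction increases neither rank nor norm, so the density assumption makes $R_\Gamma$ continuous for $\dacs$. Hence $R_\Gamma(\G_d)\subseteq\Lc^\Gamma$. If $R_\Gamma(\G_d)$ is closed under products, it contains every $\sq{Q_{n,l}}$, so condition (iv) of Theorem \ref{products} holds.

Let $H$ have infinite index. Given $\ve>0$, choose an integer $R$ with $\#(H\cap[-R,R]^d)\le\ve R^d$. For large $n$, cover $\{\uu,\dots,\nn\}$ by at most $2N(\nn)/R^d$ cubes of $R^d$ indices each. Suppose a cube contains an index $i\in\Gamma_n$ such that $\Gamma_n-i$ agrees with $H$ on $[-R,R]^d$. Then it contains at most $\ve R^d$ elements of $\Gamma_n$. So there are at most $2\ve N(\nn)$ such indices, and $\rho_H(K)\le2\ve/\gamma$. Thus $\rho_H=0$. Subgroups of finite index are pairwise commensurable, so their measures $\rho_H$ are mutually singular. This defines $H_x$.

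Conversely, suppose $\omega=H_x$ almost everywhere. Since $\rho\le\gamma^{-1}\mu|_{[0,1]^d}$, the map $\kappa\mapsto\widetilde\kappa$ is continuous in measure. The formula for the symbol holds for $\kappa=a(x)e_k(\theta)$ by \eqref{scalar}, and in general by \textbf{GLT 7}. Every element of $L^0(\N)$ is a measurable function that is $H_x^\perp$-periodic in $\theta$, so it has the form $\widetilde\kappa$. Finally, a zero-distributed sequence on $\Gamma_n$ is the restriction of its extension by zero, which is zero-distributed. Hence $R_\Gamma(\G_d)=\G^\Gamma$.
\end{proof}

\section{Domains with Rough Boundary}\label{rough}

\subsection{Measurable Domains}

Let $C_i=x_i+\prod_j[0,h_{n,j})$ be the cell of the node $x_i$, and put $\Omega_n=\bigcup_{i\in\Gamma_n}C_i$.

\begin{theorem}\label{domains}
Let $\Omega\subset\R^d$ be measurable with $0<\mu(\Omega)<\infty$, and suppose that $\mu(\Omega_n\triangle\Omega)\to0$. Then Theorems \ref{axioms} and \ref{isometry} hold with $L^0(\N)$ equal to the measurable functions on $\Omega\times\T^d$, with $T(f)=f(\theta)$, and without the factors $Q_{n,l}$ in \textbf{GLT 9}. The hypothesis is satisfied in each of these cases:
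\begin{enumerate}
\item[(a)] $\Gamma_n=\{i:\mu(C_i\cap\Omega)>\mu(C_i)/2\}$, for any such $\Omega$;
\item[(b)] $\Omega$ is open and $\Gamma_n=\{i:x_i+\prod_j[-h_{n,j},h_{n,j}]\subset\Omega\}$;
\item[(c)] $\Omega\subseteq[0,1]^d$ is Peano--Jordan measurable, $h_n=\uu/(\nn+\uu)$ and $\Gamma_n=\{\uu\le i\le\nn:x_i\in\Omega\}$;
\item[(d)] $h_n=2^{-n}\uu$ and $\Gamma_n=\{i:x_i\in\Omega\}$, for almost every translate $\Omega$ of any fixed measurable set of finite positive measure.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $d_n\mu(C_0)\to\mu(\Omega)$. By uniform continuity, $d_n^{-1}\sum_{i\in\Gamma_n}a(x_i)$ tends to the mean of $a$ over $\Omega$ for every $a\in C(K)$. Moreover,
\[
\mu(C_0)\,\#(\Gamma_n\triangle(\Gamma_n-k))\le2\mu(\Omega_n\triangle\Omega)+\mu(\Omega\triangle(\Omega-kh_n))\to0.
\]
So $m=\rho\otimes\delta_{\Z^d}$, where $\rho$ is normalized Lebesgue measure on $\Omega$. The first assertion follows from \eqref{scalar}, since now $q_l=1$.

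In case (c), $\Omega_n\triangle\Omega$ lies in a shrinking neighbourhood of the compact null set $\partial\Omega$. The same argument shows that $\mu(U_n\triangle U)\to0$ if $U$ is a finite union of boxes and $U_n$ is the union of the cells whose nodes lie in $U$. Such sets $U$ approximate $\Omega$ in measure. In case (a), $\Omega_n$ minimizes $\mu(\Omega_n\triangle\Omega)$ among unions of cells, so comparison with $U_n$ gives the claim. In case (b), $\Omega_n$ is contained in $\Omega$ and eventually contains every compact subset of $\Omega$.

For (d) we use Jessen's theorem \cite{Jessen}: if $g\in L^1(\R^d)$, then $2^{-nd}\sum_ig(t+2^{-n}i)\to\int g$ for almost every $t$. In any dimension this is the reverse martingale convergence theorem for the periodization of $g$. Let $\Omega'$ be the fixed set, and apply the theorem to $g=\chi_{\Omega'\triangle U}$ for a sequence of finite unions of boxes $U$ approximating $\Omega'$. For almost every $t$, the set $\Omega=\Omega'-t$ satisfies $\limsup_n\mu(\Omega_n\triangle\Omega)\le2\mu(\Omega'\triangle U)$ for all these $U$.
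\end{proof}

In case (c), Corollary \ref{restriction} with $H_x=\Z^d$ shows that $\G^\Gamma$ is the space of \cite{reduced}, with the same symbols. So the axioms and the isometry of \cite{reduced} are a special case. Cases (a) and (b) give the conclusions of \cite[Theorems 1.1 and 1.2]{unbounded} on these grids without the assumption $\mu(\partial\Omega)=0$.

\subsection{An Open Set that Requires Operator Symbols}

\begin{theorem}\label{open}
For every $d\ge1$ there is an open set $\Omega\subset(0,1)^d$ such that the sets $\Gamma_n=\{i:i/n\in\Omega\}$ have positive density and a local law, under which patterns of infinite order have positive probability. Thus Theorems \ref{axioms} and \ref{isometry} apply, but $R_\Gamma(\G_d)$ is not closed under products, and condition (ii) of Theorem \ref{block} fails for every $s$.
\end{theorem}
\begin{proof}
For a rational point $y\in(0,1)^d$, let $b=b(y)\ge2$ be the least common denominator of its coordinates. Let $B_y$ be the open cube with centre $y$ and side $2^{-b}/b$. Take independent fair bits $\zeta_y$ and put $\Omega=\bigcup_{\zeta_y=1}B_y$. At most $b^d$ points have denominator $b$, so $\mu(\Omega)\le\sum_{b\ge2}2^{-bd}\le1/2$.

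Let $\Omega^L$ be the union of the selected cubes with $b\le L$, and let
\[
\Gamma_n^L=\{i\in\{1,\dots,n-1\}^d:\ i/n\in\Omega^L\text{ or }\zeta_{i/n}=1\}\subseteq\Gamma_n.
\]
If $i\in\Gamma_n\setminus\Gamma_n^L$, then $i/n\in B_y\setminus\{y\}$ for some $y$ with $b=b(y)>L$. Since $\|i/n-y\|_\infty\ge1/(bn)$, this forces $b<\log_2n$. Each $B_y$ contains at most $(n2^{-b}/b+1)^d$ nodes. Therefore
\begin{equation}\label{tail}
\#(\Gamma_n\setminus\Gamma_n^L)\le2^d\big(2^{-L}n^d+(\log_2n)^{d+1}\big).
\end{equation}

Fix $L$, a finite set $E\ni0$ and a real $a\in C(K)$. Condition on the finitely many bits with $b\le L$, and consider $Z_n=n^{-d}\sum_{i+E\subseteq\Gamma_n^L}a(i/n)$. As $\Omega^L$ is a finite union of cubes, the expectation of $Z_n$ tends to
\begin{equation}\label{limit}
\int_{\Omega^L}a\,d\mu+2^{-\#E}\int_{[0,1]^d\setminus\Omega^L}a\,d\mu.
\end{equation}
The sum $Z_n$ depends on at most $n^d$ of the remaining bits, and each changes it by $O(n^{-d})$. By the bounded differences inequality \cite{McDiarmid}, a deviation of fixed size from the mean has probability at most $2e^{-cn^d}$ for some $c>0$. The Borel--Cantelli lemma shows that $Z_n$ converges to \eqref{limit} almost surely.

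Choose an outcome for which this holds for all $L$, all $E$ and a countable dense set of functions $a$. Letting $L\to\infty$ and using \eqref{tail}, we obtain the same limit for $\Gamma_n$, with $\Omega$ in place of $\Omega^L$. So $d_n/n^d\to(1+\mu(\Omega))/2$, and by Lemma \ref{existence} the local law is proportional to
\[
\mu|_\Omega\otimes\delta_{\Z^d}+\tfrac12\,\mu|_{[0,1]^d\setminus\Omega}\otimes\mathbb P.
\]
Here $\mathbb P$ is the law of the pattern that contains each $k\ne0$ independently with probability $1/2$. Such a pattern is almost surely infinite with trivial period group, so it has infinite order. The remaining claims follow from Corollary \ref{restriction} and Theorem \ref{block}.
\end{proof}

\section{Finite Differences on a Narrow Band}\label{band}

Let $d\ge2$, and let $\Sigma$ be the boundary of a bounded $C^2$ domain, with surface measure $\mathcal H$. The signed distance $\vf$ from $\Sigma$ is $1$-Lipschitz, and it is $C^2$ near $\Sigma$. We assume that for $\mathcal H$-almost every $x\in\Sigma$ the normal $\nabla\vf(x)$ is not parallel to an integer vector. Spheres and ellipsoids have this property. For such $x$, the group $\nabla\vf(x)\cdot\Z^d$ is dense in $\R$. Fix $w>0$, take mesh $1/n$, and put
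\[
\Gamma_n=\{i:|\vf(i/n)|\le w/n\},\qquad\omega_{x,t}=\{k\in\Z^d:|t+\nabla\vf(x)\cdot k|\le w\}.
\]

\subsection{The Local Law}

\begin{lemma}\label{bandlaw}
We have $d_n\sim2w\mathcal H(\Sigma)n^{d-1}$. The local law is the image of the normalized measure $d\mathcal H\,dt$ on $\Sigma\times[-w,w]$ under $(x,t)\mapsto(x,\omega_{x,t})$. Almost every pattern has infinite order.
\end{lemma}
\begin{proof}
Consider the measures $\Lambda_n=n^{1-d}\sum_{i\in\Z^d}\delta_{(i/n,\,n\vf(i/n))}$ on $\R^d\times\R$. Comparing nodes with cells gives
\[
\Lambda_n(\R^d\times[-R,R])\le n\,\mu\{|\vf|\le(R+\sqrt d)/n\}=O(1).
\]
Pass to a subsequence with a vague limit $\Lambda$, which is carried by $\Sigma\times\R$. Uniformly for bounded $y$ and bounded $n\vf(i/n)$,
\begin{equation}\label{taylor}
n\vf((i+y)/n)=n\vf(i/n)+\nabla\vf(i/n)\cdot y+o(1).
\end{equation}
Hence, for $g\in C_c(\R^d\times\R)$ and $y\in\R^d$,
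\begin{equation}\label{shift}
n^{1-d}\sum_ig\Big(\frac{i+y}n,\,n\vf\Big(\frac{i+y}n\Big)\Big)\longrightarrow\int g(x,t+\nabla\vf(x)\cdot y)\,d\Lambda.
\end{equation}
For $y\in\Z^d$, the left side is $\int g\,d\Lambda_n$. So $\Lambda$ is invariant under $(x,t)\mapsto(x,t+\nabla\vf(x)\cdot y)$ for these $y$.

Now integrate \eqref{shift} over $y\in[0,1]^d$, using bounded convergence. The left side becomes $n\int g(x,n\vf(x))\,dx$, whose limit is computed in tubular coordinates. We get
\begin{equation}\label{average}
\int_{[0,1]^d}\int g(x,t+\nabla\vf(x)\cdot y)\,d\Lambda\,dy=\int_\Sigma\int_\R g(x,t)\,dt\,d\mathcal H.
\end{equation}
This is an equality of Radon measures, so $\Lambda(B\times\R)=0$ whenever $\mathcal H(B)=0$.

Disintegrate $\Lambda$ over $\Sigma$. Almost every fibre measure is invariant under a dense subgroup of $\R$, hence under all translations. The inner integral on the left of \eqref{average} is then independent of $y$, and $\Lambda=\mathcal H\otimes dt$. Thus the whole sequence $\Lambda_n$ converges vaguely to this measure.

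For every $k$, the set $\{|t+\nabla\vf(x)\cdot k|=w\}$ is $\Lambda$-null. By \eqref{taylor}, it follows that for $a\in C(K)$ and finite $E\ni0$,
\[
n^{1-d}\sum_{i+E\subseteq\Gamma_n}a(i/n)\longrightarrow\int_\Sigma\int_{-w}^wa(x)\,[E\subseteq\omega_{x,t}]\,dt\,d\mathcal H.
\]
Lemma \ref{existence} gives the first two claims. Finally, $\omega_{x,t}-k=\omega_{x,t+\nabla\vf(x)\cdot k}$. When $\nabla\vf(x)\cdot\Z^d$ is dense, the map $t\mapsto\omega_{x,t}$ is injective and $t+\nabla\vf(x)\cdot k$ takes infinitely many values in $[-w,w]$. So the order is infinite.
\end{proof}

\subsection{Spectral Analysis}

Consider the operator $-\sum_j\partial_j(a_j\partial_ju)+\sum_jb_j\partial_ju+cu$. In a neighbourhood of $\Sigma$, let the $a_j$ be real and continuous, and let $b_j$ and $c$ be bounded. Let $A_n$ be its central difference matrix on $\Gamma_n$, with $a_j$ evaluated at the midpoints of the edges and with zero values at all other nodes. Let $J_{x,t}$ be the compression to $\ell^2(\omega_{x,t})$ of the Laurent operator with symbol $\sum_ja_j(x)(2-2\cos\theta_j)$.

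\begin{theorem}
Under the assumptions of this section, for every $F\in C_c(\C)$,
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\lambda_j(n^{-2}A_n))=\frac1{2w\mathcal H(\Sigma)}\int_\Sigma\int_{-w}^wF(J_{x,t})_{0,0}\,dt\,d\mathcal H(x).
\]
\end{theorem}
\begin{proof}
Write $n^{-2}A_n=X_n+Y_n$, where $X_n$ is the diffusion part. It is real symmetric, and $\|Y_n\|=O(1/n)$. After modifying the $a_j$ away from $\Sigma$, we may assume $a_j\in C(K)$. By uniform continuity,
\[
\Big\|X_n-\sum_jD_n^\Gamma(a_j)\,T_n^\Gamma(2-2\cos\theta_j)\Big\|\to0.
\]
By Lemma \ref{bandlaw}, \textbf{GLT 3} and \textbf{GLT 4}, the sequence $\sq{n^{-2}A_n}$ has symbol $\sum_ja_j\,T(2-2\cos\theta_j)$. Its value at $(x,\omega_{x,t})$ is $J_{x,t}$. Now apply \textbf{GLT 2}.
\end{proof}

The band has vanishing volume, so the theories of \cite{reduced,unbounded} do not cover it. By Theorem \ref{block}, no calculus with matrix symbols of fixed size represents its algebra faithfully.

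\section{Future Work}\label{future}

Our results give no rates of convergence. It would be useful to relate such rates to the speed at which the pattern frequencies converge. We also leave open the computation of the local laws, and hence of the symbols, for unfitted finite element methods on surfaces and for grids on fractal sets.

\end{document}
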